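# A Frobenius-norm threshold for solving random generalized absolute value equations with the Polyak step-size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized iterative method with Polyak step-size (RIM-PS) for $Ax-B|x|=b$ has been analyzed under a bound on the spectral norm of $B$. On random test problems, however, its speed hardly depends on the condition number of $B$. We ask which property of a random $B$ governs the method. We consider consistent $m\times n$ systems with $n\le m=O(n)$ and $A$ of bounded condition number, where $B$ is Gaussian, or has Haar singular vectors and stable rank of order $n$. The answer is $\theta=\beta\|A^\dagger\|_F$, where $\beta$ is the root mean square entry of $B$. If $\theta<1$, then with high probability RIM-PS reduces the error at a linear rate for order $n$ iterations, provided it is sufficiently under-relaxed when $m>n$. This holds for Gaussian sketches with between $C\log n$ and $n$ columns, and in mean square for small row blocks when $A$ has Haar left singular vectors. Conversely, if $\theta>1$ and both $B$ and the solution are Gaussian, every method that accesses $B$ only through products $Bv$ needs $\Omega(n)$ products to make the error or the residual small.

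*Key words:* absolute value equations, Polyak step-size, random matrices, average-case analysis, transpose-free methods

## 1. Introduction

We consider the generalized absolute value equation (GAVE)
$$Ax-B|x|=b,\tag{1.1}$$
with $A,B\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and the absolute value taken entrywise. It contains the linear complementarity problem, and deciding its solvability is NP-hard [13]. Its theory and solvers are surveyed in [11].

Few solvers accept non-square matrices. One of them is the randomized iterative method (RIM) of Xie, Qi and Han [19], which freezes $|x|$ at the current iterate and takes a stochastic gradient step on the resulting linear system. Chen, Zhang, Han and Xie [6] equipped it with the Polyak step-size [12, 14] and called the result RIM-PS. At the default relaxation, their theorem gives linear convergence when
$$\|H^{1/2}B\|<\sqrt{\Lambda_{\min}}\;\sigma_{\min}(H^{1/2}A),\tag{1.2}$$
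where the matrix $H$ and the number $\Lambda_{\min}\le1$ depend on the sampling. Their experiments use matrices with random singular vectors. They observe that the condition number of $A$ matters a great deal, while that of $B$ matters very little.

This raises the question studied here: *which property of a random $B$ decides whether RIM-PS works, and could a better step-size enlarge the class of problems it solves?* Let $\beta$ be the root mean square entry of $B$, let $\zeta$ be the relaxation parameter of RIM-PS, and put
$$\theta:=\beta\|A^\dagger\|_F,\qquad \theta_\zeta:=\theta\sqrt{1+(2-\zeta)\frac{m-n}{n}} .\tag{1.3}$$
Thus $\theta_\zeta=\theta$ for square systems, and $\theta_\zeta\to\theta$ as $\zeta\to2$ in general. For the random model of Assumption 2.1, in which $m/n$ and the condition number of $A$ are bounded, we prove the following.

1. For well-conditioned sketches and order $\log n$ iterations, the trajectory of RIM-PS depends on the singular values of $B$ only through $\|B\|_F$, up to a vanishing error (Theorem 3.1).
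2. If $\zeta\in[1,2)$ and $\theta_\zeta<1$, the error decays linearly for order $n$ iterations. This is shown for Gaussian sampling (Theorem 3.4), and for uniform and partition sampling with small blocks under a flatness condition on $A$ (Theorem 3.6). The ratio $\|B\|/\sigma_{\min}(A)$ may be an arbitrarily large constant.
3. Let $B$ and the solution be Gaussian. If $\theta>1$, no method that uses $B$ only through products $Bv$ solves (1.1) with $o(n)$ products. If $\theta<1$, then $\theta$ is the best convergence factor per product over order $\sqrt n$ products (Theorem 4.1 and Remark 4.3).

In the Gaussian model, RIM-PS with a suitable $\zeta$ therefore reaches the exact threshold of all such methods. No other step-size or momentum rule based on residuals can move that threshold.

To our knowledge, no average-case analysis of RIM or RIM-PS has been published. The value of $\theta$ is suggested by random matrix theory, where the outer radius of a limiting spectrum is given by a normalized Frobenius norm [1, 9], and by the transition to chaos in random neural networks [17]. The closest rigorous results concern linear systems. Chen, Greenbaum and Trogdon [7] showed that GMRES applied to $I+\sigma G$, with $G$ a normalized Ginibre matrix and $\sigma<1$, has limiting convergence factor $\sigma$. Dereziński, Epperly and Meyer [8] showed that transpose-free methods need $\Omega(n)$ products for a Haar orthogonal system; see [5, 10] for more on such methods. Our lower bound treats a nonlinear equation and locates the point where this hardness begins. It reduces the problem to estimation in Gaussian noise, an idea used in [4] for a bounded number of first-order iterations.

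Section 2 describes the model and collects the tools. Section 3 analyzes RIM-PS, and Section 4 proves the lower bound. Section 5 evaluates the results on the test problems of [6], and Section 6 lists what remains open.

## 2. Basic notations and preliminaries

### 2.1. Basic notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The pseudoinverse, smallest singular value and condition number of $A$ are $A^\dagger$, $\sigma_{\min}(A)$ and $\kappa_A$. The orthogonal projector onto $\operatorname{Range}(A)$ is $\Pi=AA^\dagger$. A matrix with orthonormal columns is *Haar* if it is uniformly distributed. The density of $\mathcal N(0,s^2I)$ is $\varphi_s$.

### 2.2. RIM with Polyak step-size

Let $\zeta\in(0,2)$, $\omega:=2-\zeta$ and $r^k:=Ax^k-B|x^k|-b$. Given sketches $S_k\in\mathbb R^{m\times\ell}$, RIM-PS is the iteration
$$x^{k+1}=x^k-A^\top u^k,\qquad u^k:=\omega\,\frac{\|S_k^\top r^k\|^2}{\|A^\top S_kS_k^\top r^k\|^2}\,S_kS_k^\top r^k,\tag{2.1}$$
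with $u^k=0$ if the denominator vanishes. The experiments in [6] use $\zeta=1$ and three kinds of independent sketches.

- In *Gaussian sampling*, $S_k$ has independent standard normal entries.
- In *uniform sampling*, $S_k=I_{:,\mathcal I}$ for a uniformly random set $\mathcal I$ of $\ell$ rows.
- In *partition sampling*, $\mathcal I$ is a block of a fixed partition, chosen with probability proportional to $\|A_{\mathcal I,:}\|^2$. We take all blocks to have size $\ell$.

For a solution $x^*$, put $y^k:=x^k-x^*$, $w^k:=|x^k|-|x^*|$ and $\xi^k:=Bw^k$. Then $r^k=Ay^k-\xi^k$ and $\|w^k\|\le\|y^k\|$. The step-size gives $\|A^\top u^k\|^2=\omega\langle u^k,r^k\rangle$, so
$$\|y^{k+1}\|^2=\|y^k\|^2-\langle 2Ay^k-\omega r^k,\,u^k\rangle .\tag{2.2}$$

### 2.3. Useful assumptions and lemmas

The following assumption is in force throughout, with a fixed $\kappa\ge1$.

**Assumption 2.1.** The deterministic matrix $A$ has rank $n$, with $m\le\kappa n$ and $\kappa_A\le\kappa$. The matrix $B$ follows one of two models.

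- **(G)** Its entries are independent $\mathcal N(0,\beta^2)$ variables, with $\beta>0$.
- **(H)** $B=U_B\Sigma_BV_B^\top$, where $U_B\in\mathbb R^{m\times n}$ and $V_B\in\mathbb R^{n\times n}$ are independent Haar matrices. The diagonal matrix $\Sigma_B\neq0$ is deterministic, and $\sqrt n\,\|B\|\le\kappa\|B\|_F$. Here $\beta:=\|B\|_F/\sqrt{mn}$.

The right-hand side is $b=Ax^*-B|x^*|$. The matrix $B$, the pair $(x^*,x^0)$ and the sequence of sketches are independent.

The positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on $\kappa,\theta,\zeta$ and on parameters named in the statement. Scaling $(A,B,b)$ does not affect (2.1), so **we take $\|A\|=1$ in all lemmas and proofs**.

Let $\tau:=n/\|A^\dagger\|_F^2$ be the harmonic mean of the squared singular values of $A$. Then
$$\kappa^{-2}\le\sigma_{\min}^2(A)\le\tau\le\|A\|_F^2/n\le1,\qquad \beta^2n=\theta^2\tau .\tag{2.3}$$

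We use two standard facts about a $p\times K$ standard Gaussian matrix $\Gamma$ with $K\le p$. With probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt K+t$ of $\sqrt p$ [18, Corollary 5.35]. Also, for a fixed matrix $M$, with probability at least $1-2e^{-t^2}$,
$$\big|\,\|M\Gamma a\|-\|M\|_F\|a\|\,\big|\le C\|M\|(\sqrt K+t)\|a\|\quad\text{for all }a\in\mathbb R^K .\tag{2.4}$$
The latter is the Hanson–Wright inequality [15] applied on a $1/4$-net of the unit sphere.

The next lemma is the usual rotation argument for adaptive products; compare [3, 16] and [8, Theorem 3.1].

**Lemma 2.2.** *Let $\varpi$ be a random element independent of $B$. Let $Q=[q_1,\dots,q_K]$ have orthonormal columns, where $q_j$ is a measurable function of $\varpi$ and $Bq_1,\dots,Bq_{j-1}$. Put $N:=BQ$. Then $Q$ extends to an orthogonal matrix $V$, a function of $(\varpi,N)$, such that $BV$ has the law of $B$ given $\varpi$. In particular, $N$ is independent of $\varpi$ and is distributed as the first $K$ columns of $B$.*

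*Proof.* Fix $\varpi$ and let $V_0=I$. Suppose that $V_j$ is orthogonal, has first columns $q_1,\dots,q_j$, is a function of $Bq_1,\dots,Bq_j$, and that $BV_j$ has the law of $B$.

Choose an orthogonal $O_j$, a function of $Bq_1,\dots,Bq_j$, so that column $j+1$ of $V_{j+1}:=V_j\operatorname{diag}(I_j,O_j)$ is $q_{j+1}$. Given the first $j$ columns of $BV_j$, the law of its remaining block is invariant under right multiplication by orthogonal matrices. Hence $BV_{j+1}$ has the law of $B$. Take $V=V_K$. ∎

In Section 3 we take $\varpi$ to consist of $x^*$, $x^0$ and the sketches, and we obtain $Q$ by orthonormalizing $w^0,\dots,w^{K-1}$. Whenever a vector lies in the span of its predecessors, we insert a new unit vector by a fixed rule. Then, for $k<K$,
$$w^k=Qa^k,\qquad \xi^k=Na^k,\qquad\|a^k\|\le\|y^k\|,\tag{2.5}$$
and $y^k,\xi^k$ are functions of $x^*,x^0,N,S_0,\dots,S_{k-1}$.

Call a subspace $\mathcal Z\subset\mathbb R^m$ *$\epsilon$-flat* if
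$$1-\epsilon\le\frac{m\,\|Mz\|^2}{\|M\|_F^2\,\|z\|^2}\le1+\epsilon\qquad\text{for all } 0\ne z\in\mathcal Z \text{ and } M\in\{A^\top,A^\dagger,\Pi\}.$$

**Lemma 2.3.** *Let $0<\epsilon\le1/2$ and $K\le c\epsilon^2n$. Each of the following holds with probability at least $1-Ce^{-c\epsilon^2n}$.*

*(i) A uniformly distributed subspace of $\mathbb R^m$ of dimension at most $2K$ is $\epsilon$-flat.*

*(ii) The singular values of $N$ lie between $(1-\epsilon)\beta\sqrt m$ and $(1+\epsilon)\beta\sqrt m$.*

*Proof.* Each of $M=A^\top,A^\dagger,\Pi,\Sigma_B$ satisfies $\|M\|_F\ge\sqrt n\,\|M\|/\kappa$. A uniformly distributed subspace is the range of a Gaussian matrix. Apply (2.4) to $M$ and to $I$ with $t=c\epsilon\sqrt n$. On that subspace, $\|Mz\|/\|z\|$ then equals $\|M\|_F/\sqrt p$ up to relative error $\epsilon/3$, where $p$ is the number of columns of $M$. This proves (i).

In model (H), $N$ is distributed as $U_B\Sigma_BO$ with $O\in\mathbb R^{n\times K}$ Haar, so the case $M=\Sigma_B$ gives (ii). In model (G), $N/\beta$ is standard Gaussian. ∎

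Note that $\operatorname{Range}(N)$ is itself uniformly distributed, because the law of $N$ is invariant under rotations from the left.

## 3. RIM with Polyak step-size for random GAVE

We first show that RIM-PS does not see the individual singular values of $B$. We then prove linear decay of the error.

### 3.1. Dependence on the singular values of $B$

**Theorem 3.1.** *Consider model (H) with $\zeta\in(0,2)$, and fix $L\ge1$. On an enlarged probability space there is a matrix $G$ from model (G), with the same $\beta$ and independent of $x^*$, $x^0$ and the sketches, that has the following property.*

*Let $\tilde x^k$ be the RIM-PS iterates for $Ax-G|x|=Ax^*-G|x^*|$, with the same initial point and sketches. With probability at least $1-Ce^{-cn^{1/5}}$,*
$$\|x^k-\tilde x^k\|\le Cn^{-1/3}\|x^0-x^*\|$$
*for every $k\le c\log n$ such that $S_0,\dots,S_{k-1}$ satisfy*
$$\|A^\top Sz\|\ge L^{-1}\|A\|\,\|S\|\,\|z\|\quad\text{for all }z\in\mathbb R^\ell.\tag{3.1}$$

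*Proof.* Let $K=\lfloor c\log n\rfloor$ and $\epsilon=n^{-2/5}$. Write $N=OR$ for the QR factorization with positive diagonal. By left invariance, $O$ is Haar and independent of $R$. Let $\tilde R$ be independent of everything else and distributed as the triangular factor of an $m\times K$ standard Gaussian matrix. Then $\Gamma:=O\tilde R$ is standard Gaussian and independent of $(\varpi,R)$.

Given $(\varpi,R)$, the first $j-1$ columns of $\Gamma$ determine those of $N$, and hence determine $q_j$. Regard this as a rule for choosing adaptive products with a matrix from model (G), whose answers are the columns of $\beta\Gamma$. Let $V$ be the corresponding completion from Lemma 2.2, and set
$$G:=[\beta\Gamma,\;G']\,V^\top,$$
where $G'$ has fresh $\mathcal N(0,\beta^2)$ entries. By Lemma 2.2, this formula recovers a matrix from model (G) from its rotated copy. Thus $G$ follows model (G) given $(\varpi,R)$, and $GQ=\beta\Gamma$.

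We have $N=\beta\Gamma T$, where $T=\beta^{-1}\tilde R^{-1}R$ is triangular with positive diagonal. With the stated probability, $\|G\|\le C$ and the singular values $s_i$ of $T$ are $1+O(\epsilon)$, by Lemma 2.3. Since $T_{ii}\ge1+\log T_{ii}$ and $\prod T_{ii}=\prod s_i$,
$$\|T-I\|_F^2\le\sum_i\big(s_i^2-1-2\log s_i\big)\le CK\epsilon^2 .$$
Hence $\|(B-G)Q\|\le C\sqrt K\epsilon$.

Let $J=A^\top S_k$. Away from zero, the map $z\mapsto\|z\|^2Jz/\|Jz\|^2$ has derivative of norm at most $3\|J\|/\sigma_{\min}^2(J)$. Under (3.1), the map $r^k\mapsto A^\top u^k$ is therefore $6L^2$-Lipschitz. As $\|B\|\le C$, we get $\|y^k\|\le C^k\|y^0\|$. By (2.5),
$$\|x^{k+1}-\tilde x^{k+1}\|\le C\|x^k-\tilde x^k\|+C\sqrt K\epsilon\,\|y^k\| .$$
Thus $\|x^k-\tilde x^k\|\le C^K\epsilon\|y^0\|$. This proves the claim if the constant in $K$ is small enough. ∎

**Remark 3.2.** Let $A=U_A\Sigma_AV_A^\top$ be the compact SVD, and let $\ell\le n/2$. For a suitable $L$, a Gaussian sketch satisfies (3.1) with probability $1-Ce^{-cn}$, because $U_A^\top S$ is an $n\times\ell$ Gaussian matrix. The same holds for any fixed row block if $U_A$ is Haar, since $U_A^\top S$ is then distributed as $n$ rows of an $m\times\ell$ Haar matrix. So all three samplers are covered.

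### 3.2. Convergence analysis

From now on in this section we condition on $x^*$ and $x^0$, which may be arbitrary. Define
$$\psi(z):=\tau\|A^\dagger z\|^2-\|\Pi z\|^2=z^\top Wz,\qquad W:=\tau(A^\dagger)^\top A^\dagger-\Pi .$$
Then $\|W\|\le C$, and the choice of $\tau$ makes $W$ traceless. On an $\epsilon$-flat subspace with $\epsilon\le1/2$,
$$|\psi(z)|\le2\epsilon\frac nm\|z\|^2\le4\epsilon\|\Pi z\|^2 .\tag{3.2}$$

A worst-case analysis bounds $\|Ay\|^2$ from below by $\sigma_{\min}^2(A)\|y\|^2$. The next lemma lets us cancel this term instead, so that $\tau$ takes the place of $\sigma_{\min}^2(A)$.

**Lemma 3.3.** *Let $\zeta\in[1,2)$ and $y\in\mathbb R^n$.*

*(i) Suppose that $\xi$ lies in an $\epsilon$-flat subspace, with $\epsilon\le1/2$, and $\|\xi\|\le(1+\epsilon)\beta\sqrt m\,\|y\|$. Then $r=Ay-\xi$ satisfies $\|r\|\le C\|y\|$ and*
$$\langle2Ay-\omega r,r\rangle\ge\|Ay\|^2-(1+\epsilon)^3\theta_\zeta^2\,\tau\|y\|^2 .$$

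*(ii) For $g\in\mathbb R^m$ and $\eta\ge0$, the vectors $d=(A^\dagger)^\top y-\Pi g/\tau$ and $v=Ay-\Pi g$ satisfy*
$$\tau\|d-\eta v\|^2\le\tau\|d\|^2+\eta\big(\|Ay\|^2-\tau\|y\|^2+\psi(g)\big)-\eta(1-\eta\tau)\|v\|^2 .$$

*Proof.* (i) The bound on $\|r\|$ follows from (2.3). Splitting $r$ along $\operatorname{Range}(A)$ and its complement gives
$$\langle2Ay-\omega r,r\rangle=\|Ay\|^2+(1-\omega)\|\Pi r\|^2-(1-\omega)\|\Pi\xi\|^2-\omega\|\xi\|^2 .\tag{3.3}$$
Since $\omega\le1$, the second term is nonnegative. By flatness and (2.3),
$$(1-\omega)\|\Pi\xi\|^2+\omega\|\xi\|^2\le(1+\epsilon)^3\beta^2\big(n+\omega(m-n)\big)\|y\|^2=(1+\epsilon)^3\theta_\zeta^2\tau\|y\|^2 .$$

(ii) We have $2\tau\langle d,v\rangle=2\tau\langle y,y-A^\dagger g\rangle-2\langle\Pi g,v\rangle$. Moreover,
$$2\langle y,y-A^\dagger g\rangle\ge\|y\|^2-\|A^\dagger g\|^2,\qquad -2\langle\Pi g,v\rangle=\|\Pi g\|^2+\|v\|^2-\|Ay\|^2 .$$
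Hence $2\tau\langle d,v\rangle\ge\tau\|y\|^2-\|Ay\|^2-\psi(g)+\|v\|^2$. Expanding $\tau\|d-\eta v\|^2$ finishes the proof. ∎

We begin with Gaussian sampling, which the theorem of [6] excludes because it requires a finite sampling space.

**Theorem 3.4.** *Let $\zeta\in[1,2)$ and $\theta_\zeta<1$, and use Gaussian sampling with $\ell\le n$. With probability at least $1-Cne^{-c\ell}$, for all $k\le cn$,*
$$\|x^k-x^*\|^2\le2\kappa_A^2\left(1-\frac{(2-\zeta)(1-\theta_\zeta^2)}{3}\cdot\frac{\ell\,\sigma_{\min}^2(A)}{\|A\|_F^2+\ell\|A\|^2}\right)^{k}\|x^0-x^*\|^2 .$$
*The constants may also depend on $\theta_\zeta$.*

*Proof.* Let $\epsilon$ be a small constant and $K=\lfloor c\epsilon^2n\rfloor$.

**Step 1: the form of a step.** Fix $r\ne0$ and put $\hat r=r/\|r\|$. For a Gaussian $S$, the vector $S^\top\hat r$ is independent of $(I-\hat r\hat r^\top)S$. Hence $SS^\top r$ is distributed as
$$\chi^2r+\chi\|r\|\,(I-\hat r\hat r^\top)h,$$
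where $\chi^2$ is chi-squared with $\ell$ degrees of freedom and $h\sim\mathcal N(0,I_m)$ is independent of it.

We may therefore generate the iteration from independent pairs $(\chi_k,h_k)$, which replace the sketches in $\varpi$. Since $\|S^\top r\|^2=\langle SS^\top r,r\rangle$, the update becomes
$$u^k=\eta_k(r^k+\nu^k),\qquad \nu^k=\frac{\|r^k\|\,h_k}{\chi_k-\langle h_k,\hat r^k\rangle},\qquad\eta_k=\omega\frac{\langle r^k+\nu^k,r^k\rangle}{\|A^\top(r^k+\nu^k)\|^2}.$$
If $r^k=0$, take $\nu^k=0$ and $\eta_k=\omega\ell/\|A\|_F^2$.

**Step 2: the good event.** By Lemma 2.2, $N$ is independent of the $h_k$. So $\mathcal Z:=\operatorname{Range}[N,h_0,\dots,h_{K-1}]$ is uniformly distributed. It contains $\xi^k$ and $\nu^k$ for all $k<K$.

With probability at least $1-Cne^{-c\epsilon^2\ell}$, the subspace $\mathcal Z$ is $\epsilon$-flat, Lemma 2.3(ii) holds, and for all $k<K$,
$$\Big|\frac{\chi_k^2}{\ell}-1\Big|\le\epsilon,\qquad\Big|\frac{\|h_k\|^2}{m}-1\Big|\le\epsilon,\qquad|\langle h_k,z\rangle|\le\epsilon\sqrt\ell\,\|z\|$$
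for $z\in\{r^k,Ay^k,AA^\top r^k\}$. Here we used that these three vectors are independent of $h_k$.

On this event, $\langle\nu^k,z\rangle=O(\epsilon)\|r^k\|\|z\|$ for the same three vectors, and
$$\|A^\top\nu^k\|^2=(1+O(\epsilon))\,\|r^k\|^2\|A\|_F^2/\ell .$$
Because $\|A\|_F^2/\ell\ge\kappa^{-2}$, for $r^k\neq0$ we obtain
$$\eta_k=\frac{(1+O(\epsilon))\,\omega}{\|A^\top\hat r^k\|^2+\|A\|_F^2/\ell}.$$
By (2.3), $\omega\le1$ and $\ell\le n$, in all cases
$$\frac{(1-C\epsilon)\,\omega\ell}{\|A\|_F^2+\ell}\le\eta_k\le\frac{1+C\epsilon}{\tau}.\tag{3.4}$$
Now (2.2) and Lemma 3.3(i) give
$$\|y^{k+1}\|^2\le\|y^k\|^2-\eta_k\|Ay^k\|^2+\eta_k\tau(\theta_\zeta^2+C\epsilon)\|y^k\|^2 .\tag{3.5}$$

**Step 3: a Lyapunov function.** Define
$$D(y):=\operatorname{dist}\big((A^\dagger)^\top y,\ \Pi\mathcal Z\big),\qquad\Phi(y):=\|y\|^2+\tau D(y)^2 .$$
By (2.3),
$$\|y\|^2\le\Phi(y)\le\frac{2\tau}{\sigma_{\min}^2(A)}\|y\|^2\le2\kappa_A^2\|y\|^2 .\tag{3.6}$$

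Choose $g\in\mathcal Z$ so that $\Pi g/\tau$ is the projection of $(A^\dagger)^\top y^k$ onto $\Pi\mathcal Z$. Define $d,v$ as in Lemma 3.3(ii), with $y=y^k$. Then $\|d\|=D(y^k)$, and both $\|\Pi g\|$ and $\|v\|$ are at most $C\|y^k\|$. Since $(A^\dagger)^\top A^\top=\Pi$,
$$(A^\dagger)^\top y^{k+1}=d-\eta_kv+\Pi\big((\tau^{-1}-\eta_k)g+\eta_k(\xi^k-\nu^k)\big).$$
The last term lies in $\Pi\mathcal Z$, so $D(y^{k+1})\le\|d-\eta_kv\|$. Lemma 3.3(ii), (3.2) and (3.4) yield
$$\tau D(y^{k+1})^2\le\tau D(y^k)^2+\eta_k\|Ay^k\|^2-\eta_k\tau(1-C\epsilon)\|y^k\|^2 .$$
Adding (3.5) cancels $\|Ay^k\|^2$. With (3.6),
$$\Phi(y^{k+1})\le\Big(1-\tfrac12\eta_k\sigma_{\min}^2(A)\,(1-\theta_\zeta^2-C\epsilon)\Big)\Phi(y^k).$$
For small enough $\epsilon$, the theorem follows from (3.4) and (3.6). ∎

If $\ell$ is proportional to $n$, any relative accuracy $\varepsilon\ge e^{-cn}$ is thus reached in $O(1+\log(1/\varepsilon))$ iterations.

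**Remark 3.5.** For $m>n$, the number $\theta_\zeta$ cannot be replaced by $\theta$. Take $\kappa_A=1$ and $\zeta=1$. On the event of Step 2, whenever $x^k$ and $x^*$ lie in the same orthant, (2.2) and (3.3) give
$$\|y^{k+1}\|^2=\big(1+\eta_k(\theta_1^2-1+O(\epsilon))\big)\|y^k\|^2 .$$
So the solution repels the iterates if $\theta_1^2=\theta^2m/n>1$.

For row sampling the sketch noise is not Gaussian, but the same condition suffices.

**Theorem 3.6.** *Let $\zeta\in[1,2)$ and $\theta_\zeta<1$. There are constants $\epsilon,c,C>0$, which may also depend on $\theta_\zeta$, with the following property. Use uniform or partition sampling with $\ell\le cn$, and suppose that every $\ell$-dimensional coordinate subspace of $\mathbb R^m$ is $\epsilon$-flat. Then there is an event $\mathcal G$ of probability at least $1-Ce^{-cn}$ such that*
$$\mathbb E\big[\|x^k-x^*\|^2\,\mathbf 1_{\mathcal G}\big]\le Ce^{-ck\ell/n}\|x^0-x^*\|^2\qquad\text{for all }k\le cn .$$
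*If $U_A$ is Haar, the flatness hypothesis holds with probability at least $1-Ce^{-cn}$.*

*Proof.* We first choose $\epsilon$ small and then choose $K/n$ and $\ell/n$ small in terms of $\epsilon$. The number $\binom m\ell$ of blocks is then at most $e^{c'\epsilon^2n}$, with $c'$ as small as we need. If $U_A$ is Haar, each coordinate subspace is uniformly distributed relative to $A$. So the last assertion follows from Lemma 2.3 and a union bound.

**Step 1: the good event.** Let $P_N$ be the projector onto $\operatorname{Range}(N)$. Let $\mathcal G$ be the event that $\operatorname{Range}(N)$ is $\epsilon$-flat, Lemma 2.3(ii) holds, and
$$\|P_NWz\|\le\epsilon\|z\|\quad\text{for all $z$ with at most $\ell$ nonzero entries.}\tag{3.7}$$
To obtain (3.7), represent $\operatorname{Range}(N)$ as the range of a Gaussian matrix $\Gamma$. Apply (2.4) to each $M=W_{\mathcal I,:}$ with $t=c\epsilon\sqrt n$. This gives
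$$\|W_{\mathcal I,:}P_N\|\le\frac{\|W_{\mathcal I,:}\Gamma\|}{\sigma_{\min}(\Gamma)}\le\frac{C(\sqrt\ell+\sqrt K+t)}{\sqrt m}\le\epsilon .$$
A union bound shows that $\mathcal G$ has the stated probability.

Condition on a value of $N$ in $\mathcal G$. By Lemma 2.2, this does not change the law of the sketches. Write $\mathbb E_k$ for expectation given also $S_0,\dots,S_{k-1}$, and put $\mathcal E_k:=\mathbb E\|y^k\|^2$.

**Step 2: the form of a step.** By flatness,
$$u^k=(1+O(\epsilon))\frac{\omega m}{\|A\|_F^2}S_kS_k^\top r^k,$$
and each row is selected with probability $(1+O(\epsilon))\ell/m$. Put $\eta:=\omega\ell/\|A\|_F^2$, so that $\eta\le\epsilon$ and $\eta\tau\le1$. Then $u^k=\eta(r^k+f^k)+\mu^k$, where
$$\|f^k\|\le C\epsilon\|y^k\|,\qquad\mu^k=u^k-\mathbb E_ku^k,\qquad\mathbb E_k\|u^k\|^2\le C\eta\|y^k\|^2 .$$
By (2.2) and Lemma 3.3(i), inequality (3.5) holds in conditional expectation, with $\eta_k=\eta$.

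**Step 3: an auxiliary sequence.** Fix a starting time $s<K$ and define
$$g^s=0,\qquad g^{k+1}=(1-\eta\tau)g^k+\tau(\eta Ay^k-u^k).$$
The vectors $d^k,v^k$ formed from $y^k,g^k$ as in Lemma 3.3(ii) satisfy $d^{k+1}=d^k-\eta v^k$. Consequently, $\Phi_k:=\mathcal E_k+\tau\mathbb E\|d^k\|^2$ obeys
$$\Phi_{k+1}\le\Phi_k-\eta\tau(1-\theta_\zeta^2-C\epsilon)\mathcal E_k+\eta\,\mathbb E\psi(g^k).\tag{3.8}$$

Put $p_{kj}:=\eta\tau(1-\eta\tau)^{k-1-j}$ for $s\le j<k$. These weights sum to at most one over either index, and $p_{kj}\le\eta$. We have $g^k=g_1-g_2-g_3$ with
$$g_1=\sum_jp_{kj}\xi^j,\qquad g_2=\sum_jp_{kj}f^j,\qquad g_3=\frac1\eta\sum_jp_{kj}\mu^j .$$
Let $\bar{\mathcal E}_k:=\sum_jp_{kj}\mathcal E_j$. Convexity gives $\mathbb E\|g_1\|^2\le C\bar{\mathcal E}_k$ and $\mathbb E\|g_2\|^2\le C\epsilon^2\bar{\mathcal E}_k$.

The vector $u^j$ has at most $\ell$ nonzero entries, so (3.2) and (3.7) apply to it. In particular,
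$$|\mathbb E_j\psi(\mu^j)|=|\mathbb E_j\psi(u^j)-\psi(\mathbb E_ju^j)|\le C(\epsilon\eta+\eta^2)\|y^j\|^2 .$$
Since the $\mu^j$ are martingale differences, cross terms vanish in any fixed quadratic form of $g_3$. Therefore
$$\mathbb E\|g_3\|^2\le C\bar{\mathcal E}_k,\qquad|\mathbb E\psi(g_3)|\le C\epsilon\bar{\mathcal E}_k,\qquad\mathbb E\|P_NWg_3\|^2\le C\epsilon^2\bar{\mathcal E}_k .$$
Finally, $g_1\in\operatorname{Range}(N)$, so $|\psi(g_1)|\le4\epsilon\|g_1\|^2$ and $g_1^\top Wg_3=g_1^\top P_NWg_3$. Expanding $\psi(g_1-g_2-g_3)$ and applying the Cauchy–Schwarz inequality gives $\mathbb E\psi(g^k)\le C\epsilon\bar{\mathcal E}_k$.

**Step 4: summation.** Sum (3.8) and use $\Phi_s\le2\kappa^2\mathcal E_s$. For small $\epsilon$,
$$\mathcal E_k+c\eta\sum_{j=s}^{k-1}\mathcal E_j\le2\kappa^2\mathcal E_s\qquad(0\le s\le k\le K).$$
In particular, $\mathcal E_k\le2\kappa^2\mathcal E_j$ for every $j\le k$. Inserting this into the sum gives $\mathcal E_k\le C\mathcal E_s/(\eta(k-s))$ for $k>s$. Hence $\mathcal E_k$ halves every $O(1/\eta)=O(n/\ell)$ iterations, which proves the theorem. ∎

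## 4. Lower bounds for transpose-free methods

A *transpose-free method* receives $A$, $\beta$ and $b$, chooses vectors $v_1,\dots,v_k$ adaptively, observes $Bv_1,\dots,Bv_k$, and returns $\hat x$. It may use independent randomness and arbitrary measurable computations.

RIM started independently of $x^*$ is such a method, with at most one product per iteration. This remains true for any step-size or momentum rule computed from $A$, the sketches and past residuals.

**Theorem 4.1.** *Consider model (G) with $x^*\sim\mathcal N(0,I_n)$, and any transpose-free method with $k$ products.*

*(i) Fix $0<\rho\le1$ with $\rho<\theta$. If $k+k^2\log(1/\rho)\le cn$, then with probability at least $1-Ce^{-cn}$,*
$$\|\hat x-x^*\|\ge\big\||\hat x|-|x^*|\big\|\ge c\rho^k\sqrt n .$$

*(ii) If $\theta>1$ and $k\le cn$, then with probability at least $1-Ce^{-cn}$,*
$$\|\hat x-x^*\|\ge c\sqrt n\qquad\text{and}\qquad\big\|A\hat x-B|\hat x|-b\big\|\ge c\|A\|\sqrt n .$$

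The residual bound matters because (1.1) may have solutions other than $x^*$. Both parts rest on the following estimate, in which
$$\Sigma_\delta:=\Big(I+\frac{A^\top A}{\beta^2n\delta^2}\Big)^{-1}.$$

**Lemma 4.2.** *Fix $0<\rho'<\theta$. There are $c_1,\delta_0>0$ such that the following holds for all $0<\delta\le\delta_0$. Let $X\in\mathbb R^n$ be Gaussian with covariance $\succeq I$. Suppose that $X=Y+Z$, where $Y$ is measurable with respect to a $\sigma$-field $\mathcal F$, and $Z$ is centered Gaussian, independent of $\mathcal F$, with covariance $\succeq\Sigma_\delta$. Then every $\mathcal F$-measurable vector $z$ satisfies*
$$\mathbb P\big(\||X|-z\|\le\rho'\delta\sqrt n\big)\le3e^{-c_1n}.$$

*Proof.* By moving an independent summand of $Z$ into $Y$ and $\mathcal F$, we may assume that $Z$ has covariance $\Sigma_\delta$. By (2.3),
$$\|\Sigma_\delta\|\le\kappa^2\theta^2\delta^2,\qquad\operatorname{tr}\Sigma_\delta\ge\frac{\theta^2\delta^2n}{1+\kappa^2\theta^2\delta^2}.$$
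For small $\delta_0$, the trace is at least $\frac12(\theta^2+\rho'^2)\delta^2n$. Among balls of a given radius, the centered one has the largest measure under a centered Gaussian law [2]. The Gaussian lower-tail bound for $\|Z\|^2$ then gives
$$\sup_{z'\in\mathbb R^n}\mathbb P\big(\|Z-z'\|\le\rho'\delta\sqrt n\big)\le e^{-2c_1n},\tag{4.1}$$
with $c_1\in(0,1]$ independent of $\delta$.

Choose $\gamma>0$ so that at most $e^{c_1n}$ subsets of $\{1,\dots,n\}$ have size at most $2\gamma n$. Since $X$ has an independent standard Gaussian summand, the probability that $\gamma n$ or more of its entries satisfy $|X_i|\le\sqrt\delta$ is at most $2^n\delta^{\gamma n/2}$. This is at most $e^{-n}$ for small $\delta_0$.

Also, $\|Z\|^2\le C\delta^2n$ with probability at least $1-e^{-n}$. In that case at most $C\delta n\le\gamma n$ entries satisfy $|Z_i|>\sqrt\delta$.

Outside these two exceptional events, the signs of $X$ and $Y$ differ in at most $2\gamma n$ places. So $D=\operatorname{diag}(\operatorname{sign}X)$ belongs to an $\mathcal F$-measurable list of at most $e^{c_1n}$ matrices. Since $\||X|-z\|=\|Z-(Dz-Y)\|$, a union bound with (4.1) completes the proof. ∎

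*Proof of Theorem 4.1(i).* We may assume that the method is deterministic and queries orthonormal vectors $q_1,\dots,q_k$. Add a vector $q_{k+1}$ so that the span contains $|\hat x|$. Put
$$g_i=Bq_i,\qquad t_i=\langle q_i,|x^*|\rangle,\qquad p_j=|x^*|-\sum_{i\le j}t_iq_i,\qquad s_j=\|p_j\|,$$
and let $z_j:=Bp_j=Ax^*-b-\sum_{i\le j}t_ig_i$. Then $\||\hat x|-|x^*|\|\ge s_{k+1}$.

Take $c_1,\delta_0$ from Lemma 4.2 with $\rho'=(\rho+\theta)/2$, and assume $\delta_0\le\min\{1/2,1/\theta\}$. We claim that for $0\le j\le k$ and $0<\delta\le\delta_0$,
$$\mathbb P\big(s_j\ge\delta\sqrt n,\ \ s_{j+1}<\rho\delta\sqrt n\big)\le(C/\delta)^{j+2}e^{-cn}.\tag{4.2}$$

**Step 1: the joint density.** On $\{s_j>0\}$, the tuple $(x^*,b,g_1,\dots,g_j)$ has density
$$\varphi_1(x^*)\,\varphi_{\beta s_j}(z_j)\prod_{i\le j}\varphi_\beta(g_i).\tag{4.3}$$
This is clear for $j=0$. The tuple at stage $j$ determines $q_{j+1}$, $t_{j+1}$ and $s_{j+1}$. It also determines $B$ on the span of $q_1,\dots,q_j,p_j$. By Lemma 2.2, $B$ is a fresh Gaussian matrix on the orthogonal complement.

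Hence $g_{j+1}$ is conditionally Gaussian, with mean $t_{j+1}z_j/s_j^2$ and covariance $\beta^2(s_{j+1}/s_j)^2I$. If $s_{j+1}>0$, its conditional density equals
$$\frac{\varphi_\beta(g_{j+1})\,\varphi_{\beta s_{j+1}}(z_{j+1})}{\varphi_{\beta s_j}(z_j)} .$$
This proves (4.3) by induction.

**Step 2: discretization.** Except with probability $Ce^{-cn}$, we have $\|x^*\|\le2\sqrt n$ and $\|B\|\le3\beta\sqrt m$. We may therefore add to the event in (4.2) the conditions
$$\|x^*\|\le2\sqrt n,\qquad\|[g_1,\dots,g_j]\|\le3\beta\sqrt m,\qquad\|z_j\|\le3\beta\sqrt m\,s_j .$$
Fix $\epsilon\in(0,1]$ with $\rho+\epsilon\le\rho'$ and $15\kappa\epsilon\le c_1/2$. Round $(t_1,\dots,t_{j+1})$ to a point $\hat t$ of an $\epsilon\delta\sqrt n$-net of the ball of radius $2\sqrt n$. Round $s_j$ upward to a point $\hat s$ of the grid $\delta\sqrt n(1+\epsilon\mathbb N)$, so that $s_j\le\hat s\le(1+\epsilon)s_j$. There are at most $(5/(\epsilon\delta))^{j+2}$ pairs $(\hat t,\hat s)$.

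Consider the part of the event belonging to one fixed pair. There,
$$\Big\||x^*|-\sum_{i\le j+1}\hat t_iq_i\Big\|\le\rho'\delta\sqrt n .\tag{4.4}$$
The vector $\hat z:=Ax^*-b-\sum_{i\le j}\hat t_ig_i$ satisfies $\|\hat z-z_j\|\le3\epsilon\beta\sqrt m\,s_j$. Therefore
$$\frac{\varphi_{\beta s_j}(z_j)}{\varphi_{\beta\hat s}(\hat z)}\le(1+\epsilon)^m\exp\Big(\frac{\|\hat z\|^2-\|z_j\|^2}{2\beta^2s_j^2}\Big)\le e^{15\epsilon m}\le e^{c_1n/2}.$$

**Step 3: change of measure.** Replacing $\varphi_{\beta s_j}(z_j)$ by $\varphi_{\beta\hat s}(\hat z)$ in (4.3) gives a probability density. Under it, $x^*,g_1,\dots,g_j$ are independent Gaussian vectors, and
$$b+\sum_{i\le j}\hat t_ig_i=Ax^*+\beta\hat s\,h$$
for an independent standard Gaussian $h$.

Given $\mathcal F=\sigma(b,g_1,\dots,g_j)$, the vector $x^*$ is then Gaussian with the nonrandom covariance $(I+A^\top A/(\beta\hat s)^2)^{-1}\succeq\Sigma_\delta$. The vectors $q_1,\dots,q_{j+1}$ are $\mathcal F$-measurable. By Lemma 4.2, (4.4) has probability at most $3e^{-c_1n}$ under the new density. Multiplying by $e^{c_1n/2}$ and summing over the pairs proves (4.2).

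Finally, $s_0=\|x^*\|\ge\delta_0\sqrt n$ except with probability $e^{-cn}$. Apply (4.2) with $\delta=\delta_0\rho^j$ for $j=0,\dots,k$. The hypothesis on $k$ makes the total failure probability at most $Ce^{-cn}$. Otherwise $s_{k+1}\ge\delta_0\rho^{k+1}\sqrt n$. ∎

*Proof of Theorem 4.1(ii).* Use part (i) with $\rho=1$, and put $\rho'=(1+\theta)/2$ and $\delta=\delta_0$. This gives the error bound, and we may assume that $\||\hat x|-|x^*|\|\ge\delta\sqrt n$.

Let $K=k+2$, and obtain $Q$ by orthonormalizing $|x^*|,q_1,\dots,q_{k+1}$. By Lemma 2.2 with $\varpi=x^*$, the matrix $N=BQ$ has independent $\mathcal N(0,\beta^2)$ entries and is independent of $x^*$. Column $j$ of $Q$ depends only on $x^*$ and the first $j-1$ columns of $N$.

For $\lambda\ge0$ and $a\in\mathbb R^K$, define
$$X(\lambda,a):=\lambda x^*+A^\dagger Na,\qquad F(\lambda,a):=|X(\lambda,a)|-\lambda|x^*|-Qa,$$
and let
$$\mathcal C:=\big\{(\lambda,a):\ \|a\|\ge\delta\sqrt n,\ \ \max\{\lambda,\beta\|a\|\}=1\big\}.$$

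Fix $(\lambda,a)\in\mathcal C$. Then $X$ is Gaussian with covariance $\lambda^2I+\beta^2\|a\|^2(A^\top A)^{-1}\succeq I$. Let $j$ be the largest index with $\sum_{i\ge j}a_i^2\ge\delta^2n$. Let $\mathcal F$ be generated by $x^*$ and the first $j-1$ columns of $N$.

The summand $Z=A^\dagger\sum_{i\ge j}a_iN_{:,i}$ is independent of $\mathcal F$, and its covariance is $\succeq\beta^2\delta^2n(A^\top A)^{-1}\succeq\Sigma_\delta$. The vector $\lambda|x^*|+\sum_{i\le j}a_iQ_{:,i}$ is $\mathcal F$-measurable, and the rest of $Qa$ has norm less than $\delta\sqrt n$. By Lemma 4.2,
$$\|F(\lambda,a)\|\ge(\rho'-1)\delta\sqrt n$$
with probability at least $1-3e^{-c_1n}$.

When $\|x^*\|\le2\sqrt n$ and $\|N\|\le3\beta\sqrt m$, the map $F/\sqrt n$ is $C$-Lipschitz in $(\lambda,a/\sqrt n)$. On $\mathcal C$, this parameter has norm at most $C$, by (2.3). Take a union bound over a net of $\mathcal C$ of size $C^{K+1}$. For $k\le cn$, with probability at least $1-Ce^{-cn}$, we get $\|F\|\ge c\sqrt n$ on all of $\mathcal C$.

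Now write $|\hat x|-|x^*|=Qa_0$, and put $\lambda=\min\{1,1/(\beta\|a_0\|)\}$. Since $1/\beta\ge\sqrt n/\theta\ge\delta\sqrt n$, we have $(\lambda,\lambda a_0)\in\mathcal C$. The residual of $\hat x$ is $r=A(\hat x-x^*)-Na_0$, so
$$F(\lambda,\lambda a_0)=\lambda\big(|\hat x-A^\dagger r|-|\hat x|\big).$$
Hence $c\sqrt n\le\|A^\dagger r\|\le\kappa\|r\|$. ∎

**Remark 4.3.** The factor $\theta$ in part (i) is attained. With $S_k=(A^\dagger)^\top$ and $\zeta=1$, RIM-PS becomes the Picard iteration, and $y^{k+1}=A^\dagger\xi^k$. By Lemma 2.3 and (2.5), with high probability $\|y^{k+1}\|\le(1+\epsilon)^{3/2}\theta\|y^k\|$ for all $k<c\epsilon^2n$. The order $n$ in part (ii) is also optimal, since $n$ products reveal $B$.

**Remark 4.4.** The restriction to products with $B$ is essential. In model (G) with $m\ge3n$, the matrix $(I-\Pi)B$ has smallest singular value at least $c\beta\sqrt n$ with high probability. Then $[A,-B]$ has bounded condition number for every fixed $\theta$. Conjugate gradients on the normal equations of $Ax-Bz=b$ finds $x^*$ to relative accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ products with $B$ and $B^\top$.

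**Remark 4.5.** Theorem 3.1 transfers the error bound to model (H) for RIM-PS. Let $\theta>1$, $x^0=0$ and $x^*\sim\mathcal N(0,I)$, and let the sketches satisfy (3.1). Then, with probability tending to one, $\|x^k-x^*\|\ge c\sqrt n$ for all $k\le c\log n$.

## 5. Application to the standard test problems

In [6], the singular values of $A$ are equally spaced in $[a_{\min},\kappa_Aa_{\min}]$, and those of $B$ in $[b_{\max}/\kappa_B,b_{\max}]$. The singular vectors are QR factors of Gaussian matrices. We model them as Haar, which is exact when the triangular factors are normalized to have positive diagonal. For $\zeta=1$, as $n\to\infty$,
$$\theta_1^2=\frac{\|B\|_F^2\,\|A^\dagger\|_F^2}{n^2}\ \longrightarrow\ \frac{b_{\max}^2}{a_{\min}^2}\cdot\frac{1+\kappa_B^{-1}+\kappa_B^{-2}}{3\kappa_A}.$$

The table evaluates this limit at $a_{\min}=2$, the value used in [6]. Its entries come from the formula, not from simulations.

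| $\kappa_A$ | $\kappa_B$ | $1-\theta_1^2$ at $b_{\max}=1$ | $b_{\max}$ at which $\theta_1=1$ |
|---|---|---|---|
| 2 | 1 | 0.875 | 2.83 |
| 2 | 10 | 0.954 | 4.65 |
| 10 | 1 | 0.975 | 6.32 |
| 10 | 10 | 0.991 | 10.40 |

The parameter $\kappa_B$ enters the rate of Theorem 3.4 only through $1-\theta_1^2$. Raising it from 1 to 10 changes this factor by about 9% when $\kappa_A=2$ and by about 2% when $\kappa_A=10$. In contrast, at $\ell=n/10$, raising $\kappa_A$ from 2 to 10 divides $\ell\sigma_{\min}^2(A)/(\|A\|_F^2+\ell\|A\|^2)$ by about 17. This agrees qualitatively with the behavior reported in [6].

The last column should be compared with the condition $\|B\|<\sigma_{\min}(A)$, which allows only $b_{\max}<2$. The difference can be arbitrarily large. Take $A=I$, and let $B$ have $n/\kappa^2$ singular values equal to $\kappa/2$ and the others zero. Then $\theta=1/2$, whereas $\|A^{-1}B\|=\kappa/2$.

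## 6. Conclusion

For the random GAVE of Assumption 2.1, the behavior of RIM-PS is governed by $\theta=\beta\|A^\dagger\|_F$. When $\theta<1$, a suitably relaxed Polyak step-size gives linear decay of the error for the samplers treated in Section 3. When $\theta>1$ and the data are Gaussian, every transpose-free method needs order $n$ products.

Several cases remain open. Our convergence theorems cover $cn$ iterations, and hence accuracies down to $e^{-c\ell}$. They do not describe the limit $k\to\infty$ at fixed $n$, and they give no useful bound for single-row Kaczmarz. The $\Omega(n)$ lower bound is proved only in model (G), and we have not treated $\theta=1$. For $m>n$ and a fixed $\zeta$, the exact threshold of RIM-PS within the range $\theta<1\le\theta_\zeta$ is also unknown, apart from the case in Remark 3.5.
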